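# Two Nominees Suffice: Equilibrium and Efficiency in Egoistic Organizational Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the egoistic election game of Lin, Lu, Chen and Hung, each of $m$ groups nominates one candidate and prefers all of its own candidates to all outsiders. Pure equilibria may fail to exist, and the price of anarchy can be $m$. We show that with one nominee per group, every winning rule has worst-case loss at least $m-1$ against the best available candidate. With two nominees, we give a lottery rule that reads each nominee's utility to each group, always has a pure equilibrium computable in polynomial time, and loses a factor of at most $2+\epsilon$ in every coarse correlated equilibrium. As $m$ grows, the factor $2$ is optimal for any number of nominees. Three nominees give $3+\epsilon$ in every Bayes–Nash equilibrium. If the seat may stay vacant, unrestricted lists give $3$ in dominant strategies. For rules that see only total utilities, the optimal factor is $\Theta(\log m)$, attained with two nominees in dominant strategies.

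## 1. Introduction

### 1.1. Background and Motivation

An election can only choose among the candidates who are nominated. A group whose pool contains an excellent candidate for the whole organization may prefer to put forward a loyalist.

Lin, Lu and Chen [10] modeled this conflict for two parties. Each party nominates a candidate, a winning-probability (WP) function turns the nominees' social utilities into a lottery, and each party receives its members' expected utility. For egoistic parties and the linear or softmax WP function, they proved that a pure-strategy Nash equilibrium (PSNE) exists and that the price of anarchy (PoA) is bounded by a constant.

Lin, Lu, Chen and Hung [11] showed that both conclusions fail for many groups. A PSNE need not exist, and deciding existence is NP-complete when the WP function is part of the input. For cross-monotone, order-preserving WP functions they bounded the PoA by the number $m$ of groups, showed that hardmax attains this bound, and asked whether every such function does.

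These results suggest that competition among many groups is inherently inefficient. We show that the loss comes from allowing each group only one name.

### 1.2. Our Contributions

We consider egoistic instances with nonnegative utilities and ask three questions.

1. Can a better winning rule avoid a loss linear in $m$?
2. If groups may nominate several candidates, can one have both pure equilibria and constant loss?
3. How much must the groups and the rule know?

**Our answers are as follows.** Loss is measured against the best candidate in any pool, nominated or not.

1. Every rule with one nominee per group has worst-case loss at least $m-1$. So does every deterministic rule with any number of nominees. Under the weaker benchmark of [11], the worst-case PoA exceeds $m/4$ for every WP function under which a better nominee never raises a rival's chances. For these functions, this answers the tightness question of [11] up to a factor $4$ (Theorem 1).
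2. There is a two-nominee rule, reading each nominee's utility to each group, under which a PSNE always exists. In every coarse correlated equilibrium it elects a best candidate with probability arbitrarily close to $1/2$ or higher. This holds for every $m$, and "best" may refer to any score of individual candidates (Theorem 3). For $m\ge3$, no number of nominees guarantees a probability above $1/2$ (Theorem 2).
3. If groups do not know each other's pools, three nominees give probability close to $1/3$ in every Bayes–Nash equilibrium (Theorem 4). With unrestricted lists and the option of a vacancy, probability $1/3$ is attained in dominant strategies (Theorem 5). If the rule sees only social utilities, the optimal loss is $\Theta(\log m)$ (Theorems 6 and 7).

The table gives the optimal worst-case loss. The upper bound $m$ is that of [11] for pure equilibria of hardmax.

| Nominees per group | Rule sees social utilities only | Rule sees each group's utility |
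|---|---|---|
| one | between $m-1$ and $m$ | between $m-1$ and $m$ |
| two or more | $\Theta(\log m)$ | between $2-O(m^{-1/2})$ and $2+\epsilon$ |

### 1.3. Related Work

**On strategic nomination.** Work on party nominees typically fixes a voting rule and studies who can win [2], or whether equilibria exist and can be computed [3, 4, 8]. We instead design the rule.

**On project choice.** The closest idea is due to Guo and Shmaya [6], building on Armstrong and Vickers [1]. They study one agent who can hide projects from a principal who minimizes additive regret. They show that two proposals suffice: the one the agent would propose alone, and the principal's favorite. A lottery holds the agent's payoff at what hiding would give. We borrow this device, and Theorem 2 adapts their comparison of an agent with and without a hidden project.

Their principal disciplines the agent by rejecting every proposal. In an election the seat must be filled, the groups compete, and a losing group cares who wins. We must therefore keep a group from losing on purpose, and must find an equilibrium among the losers.

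**On delegation with many agents.** Kleinberg and Kleinberg [9] approximate the best solution of one agent using a prior. Hajiaghayi, Rezaei and Shin [7] treat many agents who get zero when they lose, mostly with deterministic mechanisms. Without a prior, their general guarantee is the best solution of the second-best agent. Our rules use no prior and compete with the best candidate overall.

**On pricing.** Section 6 uses geometric thresholds and the equal-revenue argument, both standard in auction theory (see, e.g., [5]).

### 1.4. Discussion of Our Work and the Organization

As in [10, 11], groups are strategic about whom they nominate and cannot falsify a nominee's utilities. The organization commits to its lottery, even though the lottery may pass over the best nominee. All guarantees concern exact equilibria.

Section 2 gives the model and Section 3 the general lower bounds. Section 4 presents the two-nominee rule. Section 5 treats incomplete information, and Section 6 treats rules that see only social utilities.

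## 2. Preliminaries

There are $m\ge2$ groups with disjoint, finite, nonempty pools $X_1,\dots,X_m$. Candidate $x$ gives utility $u_j(x)\ge0$ to group $j$. Its *social utility* is $u(x)=\sum_j u_j(x)$, and $\mathrm{OPT}=\max_x u(x)$.

**Definition 1 (Egoistic property [10, 11]).** An instance is *egoistic* if $u_i(x)>u_i(y)$ for all $i$, $x\in X_i$ and $y\notin X_i$.

All instances are egoistic unless stated otherwise. Let $f_i$ maximize $u_i$ on $X_i$, and put $\alpha_i=u_i(f_i)$. No candidate of any group is worth more than $\alpha_i$ to group $i$.

**Definition 2 (Ticket rule).** Under a *$k$-ticket rule*, each group submits a sequence of $k$ of its own candidates, with repetition allowed. The rule maps the nominees' utility vectors to a lottery over the $mk$ positions, drawn after all tickets are submitted. The rule is *macro* if it uses only the nominees' social utilities.

The rule is fixed in advance and never sees a candidate who is not nominated. The hardmax, softmax and natural WP functions of [11] are macro $1$-ticket rules. For a profile $\mathbf s$ of tickets, $r_i(\mathbf s)$ is group $i$'s expected utility, and $SW(\mathbf s)=\sum_i r_i(\mathbf s)$.

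A *coarse correlated equilibrium* (CCE) is a distribution over profiles at which no group gains in expectation by switching to a fixed ticket. Pure and mixed Nash equilibria are special cases. For a rule, define
$$\mathrm{PoA}^*=\sup_{\text{instances}}\ \max_{\text{CCE}}\frac{\mathrm{OPT}}{\mathbb E[SW]},\qquad \mathrm{PoS}^*=\sup_{\text{instances}}\ \min_{\text{CCE}}\frac{\mathrm{OPT}}{\mathbb E[SW]}.$$
We prove upper bounds for $\mathrm{PoA}^*$ and lower bounds for $\mathrm{PoS}^*$. The PoA of [11] compares the best profile with the worst PSNE, so it is at most $\mathrm{PoA}^*$.

**Remark.** In [11], pools have at least two candidates and social utilities are bounded by some $\beta$. Our lower bounds meet these conventions after duplicating candidates and rescaling.

A *score* $\sigma(x)\ge0$ is any fixed function of the utility vector of $x$, such as $u(x)$ or $\min_j u_j(x)$. A *top candidate* has maximum score over all pools. The *champion* is the group of smallest index that owns a top candidate.

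The last entry of a ticket is its *contender*. We rank groups by decreasing score of their contenders, with ties going to the smaller index. The first group is the *leader* and the second is the *runner-up*. The champion always leads when its contender is a top candidate.

In the *Bayesian game*, an instance and private signals are drawn from a finitely supported prior, with arbitrary correlation. Group $i$'s signal determines $X_i$ and the values of $u_i$ and $\sigma$ on $X_i$. A Bayes–Nash equilibrium (BNE) is a mixed equilibrium of this game. The following is immediate from the definitions.

**Fact 1.** *In an equilibrium, suppose that some deviation never lowers a group's payoff and strictly raises it on an event $E$. Then $E$ has probability zero. For a CCE the deviation must be a fixed ticket. For a BNE it may depend on the group's signal and on the ticket it would have submitted.*

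We also need an elementary ascending-bid argument.

**Lemma 1.** *Suppose that the players of a finite game have disjoint strategy sets whose union is totally ordered, and that payoffs depend only on the largest strategy played. Then a PSNE is reached after at most $N$ best responses, where $N$ is the total number of strategies.*

*Proof.* Start every player at its smallest strategy. While some player can improve, let it switch to a best response. Call the player of the largest current strategy the holder. We maintain that the holder is either at its smallest strategy or best responding.

A non-holder can improve only by overtaking the holder. A holder that can improve is at its smallest strategy, so it moves upward. In both cases the mover becomes a best-responding holder, and the largest strategy played strictly increases. ∎

## 3. Lower Bounds and Counterexamples

Let $e_j$ denote a candidate of group $j$ worth $1$ to that group and $0$ to all others. Group $j$ is *passive* if $X_j=\{e_j\}$. When all groups but one are passive, a CCE is a distribution over the remaining group's optimal tickets.

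**Theorem 1.**

*(a) Every $1$-ticket rule, and every deterministic $k$-ticket rule, has $\mathrm{PoS}^*\ge m-1$.*

*(b) Consider a macro $1$-ticket rule under which raising one nominee's social utility never raises another group's winning probability. Some egoistic instance has a PSNE of welfare $1$ and a profile of welfare greater than $m/4$.*

The hypothesis in (b) is the unconditional form of cross-monotonicity in [11]. It holds for hardmax, softmax and the natural function.

*Proof.* (a) When every group $j$ nominates only $e_j$, some group $t$ wins with probability $p>0$. Choose $0<\eta<p$. Make the other groups passive and let $X_t=\{e_t,y\}$, where $u_t(y)=\eta$ and $u_j(y)=1-\eta$ for $j\ne t$. This instance is egoistic.

If $k=1$, nominating $e_t$ pays $p$, whereas nominating $y$ pays at most $\eta$. If the rule is deterministic, group $t$ can secure payoff $1$, which it gets only when $e_t$ is elected. In either case, every CCE has welfare $1$. Since $\mathrm{OPT}\ge(m-1)(1-\eta)$, the claim follows as $\eta\to0$.

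(b) At the profile $(e_1,\dots,e_m)$, take the $\lfloor m/2\rfloor$ groups with the largest winning probabilities and discard those with probability zero. The remaining set $A$ has total probability at least $\pi=\lfloor m/2\rfloor/m$. Choose $\eta>0$ smaller than the probability of each member of $A$.

Make the groups outside $A$ passive. For $i\in A$, let $X_i=\{e_i,y_i\}$, where $y_i$ is worth $\eta$ to $i$, zero to the rest of $A$, and $1-\eta$ to each group outside $A$. The instance is egoistic. As in (a), $(e_1,\dots,e_m)$ is a PSNE of welfare $1$.

All $y_i$ have the same social utility $v\ge\eta+\lceil m/2\rceil(1-\eta)\ge1$. Switching the members of $A$ to these candidates, one at a time, never raises the probability of a group outside $A$. The final welfare is therefore at least $1+\pi(v-1)$. As $\eta\to0$, this tends to at least
$$1-\pi+\frac{\lfloor m/2\rfloor\lceil m/2\rceil}{m}\ \ge\ \frac12+\frac{m^2-1}{4m}\ >\ \frac m4.\qquad∎$$

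Thus a sublinear loss needs both a second nominee and a lottery. Even with both, some loss remains.

**Theorem 2.** *For every $k$, every $k$-ticket rule has*
$$\mathrm{PoS}^*\ge\frac{2\sqrt{m-1}}{\sqrt{m-1}+1}.$$
*Moreover, for $m\ge3$ and $\gamma>1/2$, the rule has an instance in which every CCE elects a candidate of maximum social utility with probability less than $\gamma$.*

*Proof.* Put $a=\sqrt{m-1}$ and make groups $2,\dots,m$ passive. Let $K=\mathrm{PoS}^*$.

First let $X_1=\{x\}$, where $x$ is worth $a$ to group $1$ and zero to the others. Let $p$ be the probability that $x$ is elected. Then
$$1/K\le p+(1-p)/a.$$

Now add to $X_1$ a candidate $y$ worth $\eta\in(0,1)$ to group $1$ and $1-\eta$ to every other group. Group $1$ can still secure $pa$, so every CCE elects $x$ with probability at least $p-\eta$. All social utilities are at most $a^2$. Hence the welfare is at most $pa+(1-p)a^2+\eta a^2$, while $\mathrm{OPT}\ge(1-\eta)a^2$. Letting $\eta\to0$ gives
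$$1/K\le p/a+1-p.$$
Adding the two inequalities yields $2/K\le1+1/a$.

For $m\ge3$ and small $\eta$, the unique best candidates of the two instances are $x$ and $y$. They are elected with probabilities $p$ and at most $1-p+\eta$. These cannot both reach $\gamma$ if $\eta<2\gamma-1$. ∎

**Remark.** Without egoism no ticket rule has bounded loss. Change each $e_j$ to be worth $1$ to group $1$ as well, and give group $1$ an extra candidate $y$ with $u_1(y)=0$ and $u_2(y)$ arbitrarily large. No CCE elects $y$, so the welfare is at most $2$.

## 4. Equilibrium and Efficiency with Two Nominees

Fix $\delta\in(0,1/2)$ and let
$$\kappa(y)=\frac12-\delta\,\frac{\sigma(y)}{1+\sigma(y)}.$$
This lies in $(1/2-\delta,\,1/2]$ and strictly decreases with the score.

> **Rule PAIR.** Each group $i$ submits a ticket $(x_i,y_i)$.
>
> 1. Let $t$ be the leader and $t'$ the runner-up. Let $g$ be the one of $x_t,y_t$ that group $t$ prefers, with $g=x_t$ on a tie.
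> 2. Put $\kappa=\kappa(y_t)$ and $z=\dfrac{u_t(g)-u_t(y_t)}{u_t(g)-u_t(y_{t'})}$.
> 3. Elect $y_t$ with probability $\kappa$, elect $y_{t'}$ with probability $\kappa(1-z)$, and elect $g$ otherwise.

Egoism gives $0\le z<1$, so this is a lottery.

The runner-up's contender takes the place of rejection. The more the leader gives up by showing $y_t$, the less often the runner-up wins. Indeed, put $D=u_t(g)-u_t(y_{t'})$. Relative to $g$, the leader loses $\kappa zD$ from $y_t$ and $\kappa(1-z)D$ from $y_{t'}$. Therefore
$$r_t=(1-\kappa)\,u_t(g)+\kappa\,u_t(y_{t'}).\tag{1}$$

**Theorem 3.** *For every score and every egoistic instance, the following hold under PAIR.*

*(a) A PSNE exists and can be computed from the utilities and scores in polynomial time.*

*(b) Every CCE elects a top candidate with probability greater than $1/2-\delta$.*

*In particular, for $\sigma=u$, PAIR has $\mathrm{PoA}^*\le2/(1-2\delta)$ for every $m$.*

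*Proof.* Let $i$ be the champion, let $y^*\in X_i$ be a top candidate, and put $s_i^*=(f_i,y^*)$. Take any profile $\mathbf s$. Let $y$ be the leader's contender in $\mathbf s$, and let $j$ be the highest-ranked group other than $i$. We claim that
$$r_i(\mathbf s)\le(1-\kappa(y))\,\alpha_i+\kappa(y)\,u_i(y_j).\tag{2}$$
If $i$ leads, this follows from (1). Otherwise $j$ leads, so $y=y_j$ is elected with probability at least $\kappa(y)$. No other outcome is worth more than $\alpha_i$ to group $i$, which proves (2).

After switching to $s_i^*$, group $i$ leads and $j$ is the runner-up. By (1) and (2),
$$r_i(s_i^*,\mathbf s_{-i})-r_i(\mathbf s)\ \ge\ \bigl(\kappa(y)-\kappa(y^*)\bigr)\bigl(\alpha_i-u_i(y_j)\bigr).\tag{3}$$
The second factor is positive by egoism. The first is nonnegative, and it is positive unless $y$ is a top candidate. By Fact 1, in every CCE the leader's contender is a top candidate with probability one. This proves (b).

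For (a), fix the champion's ticket at $s_i^*$. By (3), it is a best response to every choice of the other groups. None of them can lead, so the lottery depends on their tickets only through the runner-up's contender. Each ticket $(x,y)$ of such a group is equivalent to $(y,y)$. Order these tickets by score, then in favor of the smaller group index, and then arbitrarily. Lemma 1 gives a PSNE of the remaining groups after at most $\sum_j|X_j|$ best responses, each found by enumeration. ∎

**Remark.** In the instance of Theorem 1(a), a leading group $t$ receives about $1/2$ whether or not it shows $y$. The dependence of $\kappa$ on the score breaks this tie in favor of the better candidate. The welfare rises from $1$ to about $m/2$.

## 5. Incomplete Information

Under PAIR, a group that expects to be the runner-up may hide its best candidate, because its contender affects the leader's lottery. This does no harm when the champion knows that it is the champion. We now give two rules that need no such knowledge.

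### 5.1. Three Nominees

We add a nominee that represents a group when it does not lead. Fix $\delta\in(0,1/3)$, and in this subsection let $\kappa(y)=1/3-\delta\sigma(y)/(1+\sigma(y))$.

> **Rule TRIPLE.** Each group $i$ submits a ticket $(w_i,x_i,y_i)$.
>
> 1. Let $t$ be the leader, and let $g$ be the first entry of its ticket that maximizes $u_t$.
> 2. Let $o$ maximize $u_t$ among the $w_j$ with $j\ne t$, with ties going to the smaller index.
> 3. Put $\kappa=\kappa(y_t)$ and $z=\dfrac{u_t(g)-u_t(y_t)}{u_t(g)-u_t(o)}$.
> 4. Elect $w_t$, $y_t$ and $o$ with probabilities $1/3$, $\kappa$ and $\kappa(1-z)$, respectively. Elect $g$ otherwise.

The computation behind (1) now gives
$$r_t=\tfrac13u_t(w_t)+\bigl(\tfrac23-\kappa\bigr)u_t(g)+\kappa\,u_t(o).\tag{4}$$

**Lemma 2.** *Let $y_i^*$ have maximum score in $X_i$. Under TRIPLE, replacing group $i$'s ticket $(w,x,y)$ by $(w,f_i,y_i^*)$ never lowers its payoff. The payoff strictly increases if $i$ is the champion and the leader's contender before the change was not a top candidate.*

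*Proof.* If $i$ does not lead after the change, it did not lead before. Only $w$ matters, so the lottery is unchanged.

Suppose that $i$ leads after the change, as the champion does. Put $b=\max_{j\ne i}u_i(w_j)<\alpha_i$. If $i$ also led before, then by (4) it gains at least $(\kappa(y)-\kappa(y_i^*))(\alpha_i-b)$. This is nonnegative, and it is positive if $\sigma(y)<\sigma(y_i^*)$.

Otherwise some $t\ne i$ led before. That lottery gave probability $1/3$ to $w_t$, which is worth at most $b$ to group $i$. It gave at least a further $1/3$ to candidates of group $t$, each worth less than $u_i(w)$ by egoism. Thus the old payoff was less than
$$\tfrac13\bigl(b+u_i(w)+\alpha_i\bigr).$$
By (4) and $\kappa\le1/3$, the new payoff is at least this amount. ∎

**Theorem 4.** *Fix any score and any finitely supported prior on egoistic instances and signals. In every BNE of TRIPLE, conditional on any instance of positive probability, a top candidate is elected with probability greater than $1/3-\delta$. For $\sigma=u$, the conditional expected welfare exceeds $(1/3-\delta)\mathrm{OPT}$.*

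*Proof.* The deviation in Lemma 2 uses only group $i$'s signal and intended ticket. By Fact 1, the event that $i$ is the champion and the leader's contender is not a top candidate has probability zero. Take the union over $i$. ∎

### 5.2. Dominant Strategies When the Seat May Stay Vacant

In this subsection only, the rule may leave the seat vacant, which gives every group utility zero. A ticket may be any nonempty list $S_i\subseteq X_i$. Its contender $y_i$ is a listed candidate of maximum score, and $g_i$ is the listed candidate that group $i$ likes best. Ties between candidates are broken by a fixed order.

> **Rule LIST.** Let $t$ be the leader. Do one of the following, each with probability $1/3$.
>
> 1. Elect $y_t$.
> 2. Elect $g_t$.
> 3. Draw $v$ uniformly from $[0,u_t(g_t)]$. If $v>u_t(y_t)$, elect $g_t$. Otherwise call a listed candidate $x$ of another group *eligible* if $u_t(x)\ge v$. Select the highest-ranked group with an eligible candidate, and elect the one of its eligible candidates that it likes best. If none is eligible, leave the seat vacant.

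**Theorem 5.** *For every score and every egoistic instance, listing the whole pool is a weakly dominant strategy under LIST. When all groups do so, a top candidate is elected with probability at least $1/3$.*

*Proof.* The second statement follows from step 1. For the first, fix the other lists and compare a list $S_i$ with $X_i$. Listing $X_i$ does not lower group $i$'s rank.

Suppose that $i$ does not lead with $X_i$. Then both lists give the same leader, and only the selection in step 3 can change. For each $v$, either the outcome is unchanged or group $i$ is selected under $X_i$. In the latter case it gets its best eligible candidate. This is at least as good as any other eligible candidate of its own, any outsider, or a vacancy.

Suppose now that $i$ leads with $X_i$. Let $j$ be the highest-ranked other group and put $a=u_i(g_j)$. Let $b\ge a$ be the maximum of $u_i$ over the other lists. For $v\in[0,b]$, let $c(v)$ be the utility to $i$ of the candidate elected in step 3 when $i$ leads. This function does not depend on $i$'s list. It satisfies $v\le c(v)\le b$, and $c(v)=a$ for $v\le a$. Hence $I=\int_0^bc(v)\,dv$ satisfies
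$$\tfrac12(a^2+b^2)\le I\le b^2.$$

Whenever $i$ leads, with $\alpha=u_i(g_i)\ge u_i(y_i)>b$, its payoff is
$$\frac13\Bigl(u_i(y_i)+\alpha+\bigl(\alpha-u_i(y_i)\bigr)+\frac I\alpha\Bigr)=\frac13\Bigl(2\alpha+\frac I\alpha\Bigr).$$
This increases with $\alpha$ for $\alpha>b$, because $I\le b^2$. So $X_i$ is optimal among the lists with which $i$ leads.

If $i$ does not lead with $S_i$, then $j$ leads and $i$ receives at most $(b+a+\alpha_i)/3$. The gain from listing $X_i$ is then at least
$$\frac13\Bigl(\alpha_i+\frac{a^2+b^2}{2\alpha_i}-a-b\Bigr)=\frac{(\alpha_i-a)^2+(\alpha_i-b)^2}{6\alpha_i}>0.\qquad∎$$

## 6. Price of Anarchy of Macro Rules

We return to rules that always fill the seat. A macro rule cannot see what a group gives up by showing a candidate, so it cannot compensate exactly. We instead reward each doubling of social utility with extra probability for the group's first nominee. By egoism, only about $\log_2m$ doublings need the full reward.

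Define the *level* of $x$ as $\lambda(x)=\lfloor\log_2u(x)\rfloor$; egoism ensures $u(x)>0$. In this section, levels replace scores in the definitions of ranks, top candidates and the champion. Put
$$L=\lceil\log_2m\rceil+2,\qquad h=\frac1{2L+3},\qquad G(\Delta)=\frac{1-h}2+h\sum_{d=1}^{\Delta}\min\{1,2^{L-d}\}.$$
The infinite sum equals $L+1$, and $(L+1)h=(1-h)/2$. Thus $G$ is increasing and $(1-h)/2\le G(\Delta)<1-h$.

> **Rule LEVEL.** Each group $i$ submits a ticket $(x_i,y_i)$.
>
> 1. If $\lambda(x_i)>\lambda(y_i)$, treat the ticket as $(x_i,x_i)$.
> 2. Let $t$ be the leader, let $t'$ be the runner-up, and put $\Delta=\lambda(y_t)-\lambda(y_{t'})$.
> 3. Elect $y_t$ with probability $h$, elect $x_t$ with probability $G(\Delta)$, and elect $x_{t'}$ otherwise.

Let $y_i^*$ maximize $u_i$ among the candidates of highest level in $X_i$.

**Theorem 6.** *In every egoistic instance, the ticket $(f_i,y_i^*)$ is weakly dominant for each group $i$ under the macro rule LEVEL. Moreover, $\mathrm{PoA}^*\le4\lceil\log_2m\rceil+14$.*

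*Proof.* By step 1, we may assume that $\lambda(x_l)\le\lambda(y_l)$ for every group $l$. Fix the tickets of the groups other than $i$, and let $j$ be the highest-ranked of them. The probabilities in step 3 depend only on the contenders' levels.

Let $R(y)$ be group $i$'s payoff from steps 2 and 3 when its contender is $y$ and its first nominee is valued at $\alpha_i$. A ticket $(x,y)$ pays at most $R(y)$, and $(f_i,y^*)$ pays exactly $R(y^*)$, where $y^*=y_i^*$. It suffices to show $R(y^*)\ge R(y)$. If the levels are equal, this follows from the choice of $y^*$. So assume $\lambda(y)<\lambda(y^*)$.

*Case A: group $i$ does not lead with $y^*$.* Then $j$ leads under both contenders. If $i$ is not the runner-up with $y^*$, nothing changes. Otherwise $y_j$ keeps its share $h$, the share of $x_j$ does not increase, and all remaining probability goes to $f_i$. Hence $R(y^*)\ge R(y)$.

*Case B: group $i$ leads with $y^*$ but not with $y$.* By egoism and $G\ge(1-h)/2$,
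$$R(y)\le h\,u_i(y_j)+\tfrac{1-h}2\bigl(u_i(x_j)+\alpha_i\bigr)<h\,u_i(y^*)+\tfrac{1-h}2\bigl(u_i(x_j)+\alpha_i\bigr)\le R(y^*).$$

*Case C: group $i$ leads with both.* Put $\Delta=\lambda(y^*)-\lambda(y_j)\ge1$. The gap under $y$ is at most $\Delta-1$, so
$$\frac{R(y^*)-R(y)}h\ \ge\ \min\{1,2^{L-\Delta}\}\bigl(\alpha_i-u_i(x_j)\bigr)-\bigl(u_i(y)-u_i(y^*)\bigr).\tag{5}$$
If $\Delta\le L$, the right side is positive because $\alpha_i\ge u_i(y)$ and $u_i(y^*)>u_i(x_j)$.

Suppose $\Delta>L$, and put $B=2^{\lambda(y_j)+1}$. Every nominee of another group has social utility below $B$. Egoism gives $u_l(y^*)<u_l(y_l)<B$ for each $l\ne i$, so
$$u_i(y^*)>u(y^*)-(m-1)B.$$
Since $u_i(y)\le u(y)<u(y^*)$, we get $u_i(y)-u_i(y^*)<(m-1)B$. Also $u(y^*)\ge2^{\Delta-1}B$ and $m\le2^{L-2}\le2^{\Delta-2}$. Hence
$$\alpha_i-u_i(x_j)>(2^{\Delta-1}-m)B\ge2^{\Delta-2}B.$$
The first term on the right of (5) therefore exceeds $2^{L-2}B\ge mB$, and the right side is again positive. This proves dominance.

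Now let $i$ be the champion. If the leader's contender is not a top candidate, the switch to $(f_i,y_i^*)$ falls under Case B or C and is strictly profitable. By Fact 1, in every CCE the leader's contender has the highest level with probability one. Its social utility exceeds $\mathrm{OPT}/2$, and it is elected with probability at least $h$. Thus $\mathrm{PoA}^*\le2/h=4\lceil\log_2m\rceil+14$. ∎

Longer tickets can improve this bound by at most a constant factor.

**Theorem 7.** *For every $k$, every macro $k$-ticket rule has $\mathrm{PoS}^*\ge\ln m-\ln\ln m-O(1)$, where the constant is absolute.*

*Proof.* For $1\le J\le m-1$, define an instance $\mathcal I_J$ as follows. Groups $2,\dots,m$ are passive. Group $1$ has candidates $x_1,\dots,x_J$ with
$$u(x_l)=l,\qquad u_1(x_l)=\frac{J+1-l}m.$$
The remaining utility of $x_l$ is divided equally among the other groups. Each share lies in $(0,1)$, so $\mathcal I_J$ is egoistic, and $\mathrm{OPT}=J$.

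For a distribution over group $1$'s tickets, let $q_l$ be the probability that $x_l$ is elected. Put $Q=\sum_lq_l$ and $W=\sum_l l\,q_l$. Group $1$'s payoff in $\mathcal I_J$ is $((J+1)Q-W)/m$, and the welfare is at most $W+1$.

Suppose that $K=\mathrm{PoS}^*$ is finite, and let $(Q_J,W_J)$ belong to a best CCE of $\mathcal I_J$. Then $W_J\ge J/K-1$. Because the rule is macro, group $1$ can reproduce $(Q_{J-1},W_{J-1})$ in $\mathcal I_J$. Optimality gives
$$Q_J-Q_{J-1}\ge\frac{W_J-W_{J-1}}{J+1}\qquad(J\ge2).\tag{6}$$

Let $c=\lceil\ln m\rceil\le m-1$. Payoffs are nonnegative, so $Q_c\ge W_c/(c+1)$. Adding (6) for $c<J\le m-1$ yields
$$1\ \ge\ Q_{m-1}\ \ge\ \sum_{J=c}^{m-1}\frac{W_J}{(J+1)(J+2)}\ \ge\ \sum_{J=c}^{m-1}\frac{J/K-1}{(J+1)(J+2)}.$$
We have $\frac J{(J+1)(J+2)}=\frac1{J+2}-\frac1{(J+1)(J+2)}$ and $\sum_{J\ge c}\frac1{(J+1)(J+2)}=\frac1{c+1}$. Therefore
$$K\Bigl(1+\frac1{c+1}\Bigr)\ \ge\ \ln\frac{m+2}{c+2}-\frac1{c+1},$$
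which gives the claim. ∎

## 7. Conclusions and Future Work

In egoistic elections, a loss linear in the number of groups is unavoidable with one nominee per group. With two nominees, pure equilibria can be guaranteed for every $m$. The optimal loss then tends to $2$ if the rule sees each group's utility, and is $\Theta(\log m)$ if it sees only their sum.

Three questions remain. Can a rule that always fills the seat achieve constant loss in dominant strategies? Theorem 5 needs a vacancy, and Theorem 6 loses a logarithmic factor. Under incomplete information, where between $2$ and $3$ is the optimal loss for large $m$? Finally, what survives when groups form coalitions that share payoffs, given that a coalition of egoistic groups need not be egoistic?
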